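\documentclass[5p]{elsarticle}

\usepackage{amsmath,amssymb,enumerate}
\biboptions{authoryear}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\KL{\mathcal{KL}}
\def\Ki{\mathcal{K}_{\infty}}
\def\T{\mathcal{T}}
\def\G{\mathcal{G}}
\def\mer{\hfill$\circ$}
\DeclareMathOperator*{\esssup}{ess.sup}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{claim}{Claim}
\newdefinition{defin}[teo]{Definition}
\newdefinition{rem}[teo]{Remark}
\newproof{proof}{\textbf{Proof}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{Exact conditions on the impulse times for robustness of asymptotic stability of impulsive systems with inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

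\begin{abstract}
An impulsive system that is zero-input globally uniformly asymptotically stable (0-GUAS), with decay measured in elapsed time only, need not be robust to inputs. This is known from counterexamples built on specific impulse-time sequences. We determine all the sequences for which it can happen, among systems whose flow map is Lipschitz and whose jump map is uniformly continuous on bounded sets, uniformly in time. We show that 0-GUAS and uniform bounded-energy input bounded state (UBEBS) imply integral input-to-state stability (iISS) exactly when the sequence is uniformly incrementally bounded (UIB). A single planar time-invariant system, with linear flow and rational jump map, is a counterexample for every non-UIB sequence, although it is zero-input exponentially stable uniformly over all sequences. The UIB condition is also necessary for input-to-state stability to imply iISS; here the counterexample for a general sequence has a continuous jump map that depends on the sequence. Finally, two strictly weaker conditions on the sequence are necessary and sufficient for 0-GUAS to imply, respectively, iISS under offset-free UBEBS and the converging-input converging-state property under total stability.
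\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

An impulsive system is specified by a differential equation, a jump map, and the sequence of times at which the jump map is applied. In the customary stability notions for these systems, the effect of the initial state must fade with elapsed time, and the number of jumps plays no role \citep{HLT08}. We use these notions throughout.

In the absence of impulses, and under uniform Lipschitz assumptions, zero-input global uniform asymptotic stability (0-GUAS) is robust in several senses. It implies total stability \citep[TS,][]{Hahn67} and the converging-input converging-state property \citep[CICS,][]{Son03}. Combined with the uniformly bounded-energy input/bounded state property (UBEBS), it gives integral input-to-state stability \citep[iISS,][]{ASW00,HM18a}. Also, for time-invariant systems, input-to-state stability (ISS) implies iISS \citep{Son98}.

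\citet{HM20a} showed that the first three implications fail for impulsive systems. They establish the failure for one specially designed sequence $\gamma^*$, with a scalar state and a jump map made of infinitely many affine pieces. To obtain 0-GUAS over all sequences, they let the jump map depend on time. For another specific sequence, \citet[Example~1]{MH22} showed that a small linear perturbation of the jump map can destroy exponential stability. Robustness is recovered if the decay is required to advance with the number of jumps as well \citep{HMC19,HM20b,MH20}. For the customary notions, these positive results apply when the sequence is uniformly incrementally bounded \citep[UIB,][]{HM18b}. They leave open how much of the UIB condition is actually needed.

This paper answers that question for the class of regular systems defined in Section~\ref{sec:prob}: the flow map is Lipschitz and the jump map is uniformly continuous on bounded sets, uniformly in time. We prove the following.
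\begin{enumerate}[1)]
\item One fixed planar time-invariant system, with linear flow, a globally Lipschitz rational jump map and additive inputs, is zero-input exponentially stable and UBEBS uniformly over all sequences. Yet for \emph{every} non-UIB sequence it is neither TS, nor CICS, nor iISS. No scalar time-invariant system with locally Lipschitz maps has these properties.
\item ISS implies iISS for all regular systems if and only if the sequence is UIB. For a general non-UIB sequence our counterexample has a continuous jump map adapted to the sequence. For $\gamma^*$, and for every sequence whose gaps tend to zero, the fixed rational map suffices. We know of no earlier counterexample to this implication for such systems.
\item Some robustness survives beyond UIB. We characterize the sequences for which 0-GUAS and offset-free UBEBS imply iISS, and those for which 0-GUAS and TS imply CICS. The two classes are different, and both contain $\gamma^*$.
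\end{enumerate}

From \citet{HM20a} we take the idea of letting the jumps push the state outwards until it stalls at a fixed point, which an arbitrarily small input can overcome. This is akin to the distinction between Lyapunov stability and absolute stability in \citet{AS64}. The new element is to place the fixed points along a line through the origin and to make the jumps move along spirals. The line then bounds the total growth of an unforced solution, whatever the impulse times.

\textbf{Notation.} $|\cdot|$ is the Euclidean norm, and $\R^2$ is identified with $\C$. The class $\Ki$ consists of the continuous, strictly increasing and unbounded maps of $\R_{\ge0}$ to itself that vanish at $0$. A function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is in $\KL$ if it is of class $\Ki$ in its first argument and decreases to zero in its second. The number of impulse times in an interval $I$ is $\#I$.

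\section{Problem Statement}
\label{sec:prob}

Let $\Gamma$ be the set of sequences $\gamma=\{\tau_k\}_{k=1}^\infty$ with $0<\tau_1<\tau_2<\cdots$ and $\tau_k\to\infty$. For $\gamma\in\Gamma$ we study systems $\Sigma$ of the form
\begin{subequations}\label{eq:is}
\begin{align}
\dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\\
x(t)&=h(t,x(t^-),u(t)), && t\in\gamma,
\end{align}
\end{subequations}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $f(t,0,0)=h(t,0,0)=0$. Inputs are measurable and locally bounded. Solutions are right-continuous, are locally absolutely continuous between impulses, and jump at the impulse times strictly later than the initial time. The set of maximal solutions with $x(t_0)=x_0$ and input $u$ is $\T(t_0,x_0,u)$.

\begin{defin}
The system $\Sigma$ is \emph{regular} if $f$ is measurable in $t$ and there exist $\omega\in\Ki$ and a continuous nondecreasing $L:\R_{\ge0}\to[1,\infty)$ such that
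\begin{align*}
|f(t,\xi,\mu)-f(t,\xi',\mu')|&\le L(R)\,d,\\
|h(t,\xi,\mu)-h(t,\xi',\mu')|&\le L(R)\,\omega(d)
\end{align*}
whenever $t\ge0$ and $|\xi|,|\xi'|,|\mu|,|\mu'|\le R$, where $d=|\xi-\xi'|+|\mu-\mu'|$.
\end{defin}

Time-invariant maps with $f$ locally Lipschitz and $h$ continuous give a regular system. Indeed, one can take $\omega(d)=d+\sum_{k\ge1}2^{-k}\min\{1,\omega_k(d)\}$, where $\omega_k$ is the modulus of continuity of $h$ on $\{|\xi|,|\mu|\le k\}$.

For an interval $I$ and $\rho_1,\rho_2\in\Ki$, the magnitude and the energy of an input are
\begin{align*}
\|u_I\|_\infty&=\max\Big\{\esssup_{t\in I}|u(t)|,\ \sup_{t\in\gamma\cap I}|u(t)|\Big\},\\
\|u_I\|_{\rho_1,\rho_2}&=\int_I\rho_1(|u(t)|)\,dt+\sum_{t\in\gamma\cap I}\rho_2(|u(t)|).
\end{align*}
We write $u_t$ for $u_{[t,\infty)}$, and $\|\cdot\|_1$ for the energy when $\rho_1$ and $\rho_2$ are the identity.

\begin{defin}
In a)--d), the solutions concerned must exist on $[t_0,\infty)$, and the bound must hold for all $t\ge t_0\ge0$, all $x_0$ and $u$, and all $x\in\T(t_0,x_0,u)$, for some fixed $\beta\in\KL$, $\alpha,\rho_1,\rho_2\in\Ki$ and $c\ge0$. The system $\Sigma$ is
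\begin{enumerate}[a)]
\item 0-GUAS if $|x(t)|\le\beta(|x_0|,t-t_0)$ when $u\equiv0$;
\item ISS if $|x(t)|\le\beta(|x_0|,t-t_0)+\alpha(\|u_{(t_0,t]}\|_\infty)$;
\item UBEBS if
\begin{equation}\label{eq:ubebs}
\alpha(|x(t)|)\le|x_0|+\|u_{(t_0,t]}\|_{\rho_1,\rho_2}+c,
\end{equation}
and offset-free UBEBS (UBEBS$_0$) if this holds with $c=0$;
\item iISS if
\begin{equation}\label{eq:iiss}
\alpha(|x(t)|)\le\beta(|x_0|,t-t_0)+\|u_{(t_0,t]}\|_{\rho_1,\rho_2};
\end{equation}
\item TS if for each $\varepsilon>0$ there is $\delta>0$ such that $|x_0|<\delta$ and $\|u_{t_0}\|_\infty<\delta$ imply $|x(t)|<\varepsilon$ on the whole domain of $x$, for every $t_0$;
\item CICS if $x(t)\to0$ whenever $x$ is defined and bounded on $[t_0,\infty)$ and $\|u_t\|_\infty\to0$;
\item bounded-energy-input converging-state (BEICS) if there are $\rho_1,\rho_2\in\Ki$ such that $x$ exists on $[t_0,\infty)$ and tends to $0$ whenever $\|u_{t_0}\|_{\rho_1,\rho_2}<\infty$.
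\end{enumerate}
\end{defin}

A property holds \emph{uniformly over $\Gamma$} if its functions and constants can be chosen independently of $\gamma$. Note that iISS implies BEICS: under an input of finite energy the solution is bounded, and (\ref{eq:iiss}) can be restarted at a time after which little energy remains.

\begin{rem}
The name TS is often reserved for systems with additive inputs. Our results on TS are valid under either convention, because the counterexamples have additive inputs and the positive results do not need them.\mer
\end{rem}

We distinguish three classes of sequences, according to how often a time window contains few impulses.

\begin{defin}
For $T>0$ and $N\in\N$, let
\[
\G(T,N)=\{t\ge0:\ \#(t,t+T]\le N\}.
\]
The sequence $\gamma$ is
\begin{enumerate}[a)]
\item uniformly incrementally bounded (UIB) if for each $T$ there is $N$ with $\G(T,N)=\R_{\ge0}$;
\item syndetically incrementally bounded (SIB) if for each $T$ there are $N$ and $D>0$ such that $\G(T,N)$ meets $[t,t+D]$ for every $t\ge0$;
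\item recurrently incrementally bounded (RIB) if for each $T$ there is $N$ such that $\G(T,N)$ is unbounded.
\end{enumerate}
\end{defin}

Item a) is the condition of \citet{HM18b}. It fails exactly when $\limsup_{t\to\infty}\#(t,t+1]=\infty$.

\begin{rem}\label{rem:classes}
UIB implies SIB, SIB implies RIB, and neither converse holds. The sequence $\gamma^*$ of \citet{HM20a} consists of the points $j(j+1)/2+k2^{-j-1}$, with $j\in\N$ and $0\le k\le2^j$. Its bursts last $1/2$ and their separation tends to infinity, so it is SIB but not UIB. The points $\sqrt k$, $k\in\N$, that lie in $\bigcup_{j\in\N}[4^j,2\cdot4^j]$ form a sequence that is RIB but not SIB. The full sequence $\{\sqrt k\}$ is not RIB.\mer
\end{rem}

The following known result is the only one that we use without proof.

\begin{prop}[\citealp{HM20b}]\label{prop:known}
Let $\Sigma$ be regular and $\gamma$ be UIB. If $\Sigma$ is 0-GUAS and UBEBS, or if $\Sigma$ is ISS, then $\Sigma$ is iISS.
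\end{prop}

In the arXiv version of that paper, this is Proposition~2.3 combined with Theorem~3.1 and the main result of Section~4. Regularity implies Assumptions~1--3 there, because $L(a+b+d)\le L(3d)[L(3a)+L(3b)]$.

We say that an implication \emph{holds for $\gamma$} if it is true for every regular system, of any state and input dimensions, whose impulse-time sequence is $\gamma$. The problem is to find the sequences for which each of the robustness implications holds.

\section{Main results}
\label{sec:main}

The answer is as follows.

\begin{teo}\label{thm:main}
Let $\gamma\in\Gamma$, and consider regular systems.
\begin{enumerate}[a)]
\item Each one of the following implications holds for $\gamma$ if and only if $\gamma$ is UIB:
\begin{enumerate}[i)]
\item 0-GUAS $\Rightarrow$ TS;
\item 0-GUAS $\Rightarrow$ CICS;
\item 0-GUAS and UBEBS $\Rightarrow$ iISS;
\item 0-GUAS and UBEBS $\Rightarrow$ BEICS;
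\item ISS $\Rightarrow$ iISS.
\end{enumerate}
\item The implication ``0-GUAS and UBEBS$_0$ $\Rightarrow$ iISS'' holds for $\gamma$ if and only if $\gamma$ is SIB.
\item The implication ``0-GUAS and TS $\Rightarrow$ CICS'' holds for $\gamma$ if and only if $\gamma$ is RIB.
\end{enumerate}
\end{teo}

Sections~\ref{sec:eqs}--\ref{sec:sibrib} give the counterexamples, and Section~\ref{sec:suff} completes the proof. Section~\ref{sec:scalar} shows that the main counterexample has the least possible dimension.

\subsection{Impulsive system equations}
\label{sec:eqs}

\begin{defin}
A \emph{spiral map} is a continuous $H:\C\to\C$ with $H(0)=0$ and $H(z)=ze^{p(z)+iq(z)}$ for $z\ne0$, where the real functions $p,q$ satisfy:
\begin{enumerate}[(S1)]
\item if $z=|z|e^{i\theta}$, $k\in\Z$ and $\theta\le k\pi$, then $\theta\le\theta+q(z)\le k\pi$;
\item $p(z)\le q(z)$;
\item $|H(z)|\le\max\{|z|,1\}$.
\end{enumerate}
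\end{defin}

Such a map turns points counterclockwise but never past the real axis. In particular, $0\le q<\pi$ and $|H(z)|\le e^\pi|z|$. For a spiral map $H$ and $\kappa\in\{0,1\}$, let $\Sigma(H,\kappa)$ be the system
\begin{subequations}\label{eq:spiral}
\begin{align}
\dot z(t)&=-(2+i)z(t)+u(t), && t\notin\gamma,\label{eq:flow}\\
z(t)&=H(z(t^-))+\kappa u(t), && t\in\gamma,
\end{align}
\end{subequations}
with $z(t),u(t)\in\C$. It is regular, and its solutions are unique and exist for all $t\ge t_0$. The basic jump map is
\begin{equation}\label{eq:H0}
H_0(z)=z\,\big(1+s(z)g(z)\big)\,\frac{1+is(z)}{1-is(z)},
\end{equation}
where
\[
s(z)=\frac{(\im z)^2}{2(1+|z|^2)},\qquad g(z)=\frac{1-|z|^2}{1+|z|^2}.
\]
It is a rational function of $(\re z,\im z)$ without real poles. It is globally Lipschitz, since $s$ and $g$ are bounded and their gradients are $O(1/(1+|z|))$.

\begin{lema}\label{lem:H0}
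$H_0$ is a spiral map, with $p=\ln(1+sg)$ and $q=2\arctan s$, and it fixes every real point. Moreover, for $z=|z|e^{i\theta}\neq0$,
\begin{align}
&s(z)\le q(z)<\dist(\theta,\pi\Z) &&\text{if } z\notin\R,\label{eq:q}\\
&|z|\le|H_0(z)|\le1 &&\text{if } |z|\le1,\label{eq:disc}\\
&|z|/2\le|H_0(z)|\le|z| &&\text{if } |z|\ge1,\label{eq:out}\\
&p(z)\ge q(z)/7 &&\text{if } |z|\le1/2.\label{eq:gain}
\end{align}
\end{lema}
\begin{proof}
Put $r=|z|$. We have $0\le s<1/2$ and $|g|\le1$, so $p\le s\le q\le2s$. On the real axis $s=0$, and off it $2s<|\sin\theta|\le\dist(\theta,\pi\Z)$. This proves (S1), (S2) and (\ref{eq:q}). If $r\le1$, then $0\le sg\le(1-r^2)/2\le1-r$, and so $r\le|H_0(z)|\le r(2-r)\le1$. If $r\ge1$, then $-1/2\le sg\le0$. This proves (\ref{eq:disc}), (\ref{eq:out}) and (S3). Finally, if $r\le1/2$, then $g\ge3/5$ and $p\ge sg/2\ge3q/20\ge q/7$.\qed
\end{proof}

For $0<a<1/2$, fix a smooth $\chi_a:\R_{\ge0}\to[1/4,1]$ that equals $1/4$ on $[0,a/2]$ and $1$ on $[a,\infty)$. Define $H_a(z)=\chi_a(|z|)H_0(z)$. This is a smooth spiral map, it agrees with $H_0$ for $|z|\ge a$, and
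\begin{equation}\label{eq:contr}
|H_a(z)|\le|z|/2\quad\text{if }|z|\le a/2.
\end{equation}
For $0\le a<1/2$ we abbreviate $\Sigma_a=\Sigma(H_a,1)$.

\subsection{Stability for every impulse-time sequence}
\label{sec:stab}

\begin{lema}\label{lem:stab}
Let $H$ be a spiral map and $\gamma\in\Gamma$. Every solution of $\Sigma(H,\kappa)$ satisfies
\begin{equation}\label{eq:bnd}
|z(t)|\le\max\{|z_0|,1\}+\|u_{(t_0,t]}\|_1.
\end{equation}
If $\kappa=0$ or $u\equiv0$, it also satisfies
\begin{equation}\label{eq:eiss}
|z(t)|\le e^{\pi}e^{-(t-t_0)/2}|z_0|+3e^{2\pi}\|u_{(t_0,t]}\|_\infty.
\end{equation}
For $0<a<1/2$, the system $\Sigma_a$ is in addition UBEBS$_0$ and TS, uniformly over $\Gamma$.
\end{lema}
\begin{proof}
Between impulses, $\frac{d}{dt}|z|\le-2|z|+|u|$ almost everywhere. At an impulse, $\max\{|z|,1\}$ grows by at most $|u|$, by (S3). This gives (\ref{eq:bnd}).

Suppose that $\kappa=0$ or $u\equiv0$. Fix $t$ and put $b=3\|u_{(t_0,t]}\|_\infty$. Consider an interval $[t',t]\subset[t_0,t]$ on which $|z|>b$. On it, choose an argument $\theta$ of $z$ that is continuous between impulses and increases by $q(z(\tau^-))$ at each impulse time $\tau$. Let $V=\ln|z|-\theta$. Since $|u/z|\le1/3$ almost everywhere,
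\begin{align*}
\dot\theta&=-1+\im(u/z)\le0,\\
\dot V&=-1+\re(u/z)-\im(u/z)\le-1+\sqrt2/3\le-1/2.
\end{align*}
By (S2), $V$ does not increase at impulses. By (S1) and $\dot\theta\le0$, the argument never exceeds the least multiple of $\pi$ that is at least $\theta(t')$. Hence $\theta(t)\le\theta(t')+\pi$, and
\begin{equation}\label{eq:decay}
|z(t)|\le e^{\pi}e^{-(t-t')/2}|z(t')|.
\end{equation}
If $|z|>b$ on all of $[t_0,t]$, this proves (\ref{eq:eiss}). Otherwise, let $t_1=\sup\{\tau\in[t_0,t]:|z(\tau)|\le b\}$. Then $|z(t_1)|\le b$ or $|z(t_1^-)|\le b$, so $|z(t_1)|\le e^\pi b$. If $t_1<t$, let $t'\downarrow t_1$ in (\ref{eq:decay}). In either case $|z(t)|\le e^{2\pi}b$, and (\ref{eq:eiss}) follows.

Now consider $\Sigma_a$ with $a>0$, and put $w=|z_0|+\|u_{(t_0,t]}\|_1$. If $w\le a/2$, then (\ref{eq:contr}) and induction over the impulses give $|z(t)|\le w$. If $w>a/2$, then (\ref{eq:bnd}) gives $|z(t)|\le(1+2/a)w$. Thus $\Sigma_a$ is UBEBS$_0$. If $\delta\le a/2$ and $\|u_{t_0}\|_\infty\le\delta/2$, the disc $|z|\le\delta$ is invariant under both flows and jumps. Thus $\Sigma_a$ is TS.\qed
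\end{proof}

\subsection{One system is nonrobust for every non-UIB sequence}
\label{sec:universal}

\begin{teo}\label{thm:universal}
The system $\Sigma_0$ is 0-GUAS, with $\beta(r,t)=e^{\pi-t/2}r$, and UBEBS, both uniformly over $\Gamma$. Suppose that $\gamma$ is not UIB. Then for all $\rho_1,\rho_2\in\Ki$, $\delta>0$, $t_0\ge0$ and $z_0\in\C$, there is an input with
\[
\|u_{t_0}\|_{\rho_1,\rho_2}\le\delta,\quad\|u_{t_0}\|_\infty\le\delta,\quad\lim_{t\to\infty}\|u_t\|_\infty=0,
\]
for which the solution is bounded and
\[
\limsup_{t\to\infty}|z(t)|\ge1/2.
\]
In particular, for every non-UIB sequence, $\Sigma_0$ has none of the properties TS, CICS, BEICS and iISS.
\end{teo}

The proof needs two lemmas. The first one ignores the flow. Its point is that the number of nonzero input values can be bounded before their size is chosen.

\begin{lema}\label{lem:jumps}
Let $\rho\in\Ki$, $\eta>0$ and $|\zeta|\le1/2$. There exist $N\in\N$ and $v_1,\dots,v_N\in i\R$ with $\sum_k\rho(|v_k|)<\eta$ such that the sequence
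\[
z_0=\zeta,\qquad z_k=H_0(z_{k-1})+v_k
\]
satisfies $|z_k|\ge|\zeta|$ for all $k\le N$, and $|z_N|>1/2$.
\end{lema}
\begin{proof}
If $\zeta\notin\R$, take $v_1=0$. If $\zeta\in\R$, take a nonzero $v_1\in i\R$ with $\rho(|v_1|)<\eta/2$. By Lemma~\ref{lem:H0}, in both cases $z_1\notin\R$ and $|z_1|\ge|\zeta|$. We may assume that $|z_1|\le1/2$. Put $B=7\ln(1/|z_1|)$, and choose $\varepsilon\in(0,1)$ with
\[
(B+1)\rho(2\varepsilon)<\eta/2.
\]
Let $\theta_1$ be an argument of $z_1$. For $k\ge1$, as long as $|z_k|\le1/2$, put $w=H_0(z_k)$ and $\vartheta=\theta_k+q(z_k)$, and continue as follows.
\begin{itemize}
\item If $\vartheta\in[j\pi-\varepsilon,j\pi)$ for some $j\in\Z$, set $v_{k+1}=-2i\im w$ and $\theta_{k+1}=2j\pi-\vartheta$. Then $z_{k+1}=\bar w$, $\theta_{k+1}\in(j\pi,j\pi+\varepsilon]$ and $|v_{k+1}|\le2\varepsilon$. Call this step a \emph{crossing}.
\item Otherwise, set $v_{k+1}=0$ and $\theta_{k+1}=\vartheta$.
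\end{itemize}
Thus $\theta_k$ is always an argument of $z_k$. By (\ref{eq:q}), it is never a multiple of $\pi$, and it passes such a multiple only at a crossing. By (\ref{eq:disc}) and (\ref{eq:gain}), every step satisfies $|z_k|e^{q(z_k)/7}\le|z_{k+1}|\le1$. Summing over the steps performed,
\begin{equation}\label{eq:sumq}
\sum_k q(z_k)\le B.
\end{equation}
From one crossing to the next, this sum grows by at least $\pi-2\varepsilon>1$. Hence there are at most $B+1$ crossings, and $\sum_k\rho(|v_k|)<\eta$.

Suppose that the construction never stops. Once the crossings have ceased, $\theta_k$ is nondecreasing and stays in an interval $(j\pi,(j+1)\pi-\varepsilon)$. So $\dist(\theta_k,\pi\Z)$ is bounded away from zero. Since $|z_k|\ge|z_1|$, so is $q(z_k)\ge s(z_k)$. This contradicts (\ref{eq:sumq}).\qed
\end{proof}

\begin{lema}\label{lem:burst}
Let $0\le a<1/2$, $T>0$ and $\rho\in\Ki$. For each $\eta>0$ there is $K(\eta)\in\N$, independent of $\gamma$, $t_0$ and $z_0$, with the following property. Suppose that $\#(t_0,t_0+T]\ge K(\eta)$, and that the zero-input solution of $\Sigma_a$ from $(t_0,z_0)$ has modulus at least $a$ on $[t_0,t_0+T]$. Then there are $t_1\in(t_0,t_0+T]$ and an input $u$, vanishing outside $\gamma\cap(t_0,t_1]$, such that
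\[
\sum_{\tau\in\gamma}\rho(|u(\tau)|)<\eta,\qquad|z(t_1)|\ge1/2,
\]
and $u(\tau)\ne0$ only if $|z(\tau^-)|<1/2$.
\end{lema}
\begin{proof}
Let $A=\{\zeta:a\le|\zeta|\le1/2\}$. For $\zeta\in A$, take $N_\zeta$ and $v_1,\dots,v_{N_\zeta}$ from Lemma~\ref{lem:jumps}, and consider the recursion
\[
w_k=H_a\big(e^{-(2+i)\Delta_k}w_{k-1}\big)+v_k.
\]
If $w_0=\zeta$ and all $\Delta_k=0$, it reproduces the sequence of Lemma~\ref{lem:jumps}, along which $H_a=H_0$. By continuity, there are a neighbourhood $U_\zeta$ of $\zeta$ and $\ell_\zeta>0$ such that $|w_{N_\zeta}|>1/2$ whenever $w_0\in U_\zeta$ and all $\Delta_k\in[0,\ell_\zeta]$. Cover $A$ by finitely many $U_\zeta$. Let $N$ be the largest of the corresponding $N_\zeta$, let $\ell$ be the smallest of the $\ell_\zeta$, and set $K(\eta)=(N+1)\lceil T/\ell\rceil$.

By the pigeonhole principle, $(t_0,t_0+T]$ contains impulse times $\tau_j,\dots,\tau_{j+N}$ with $\tau_{j+N}-\tau_j\le\ell$. Apply the zero input up to and including $\tau_j$. If $|z(\tau_j)|\ge1/2$, take $t_1=\tau_j$. Otherwise $z(\tau_j)$ lies in $A$, and hence in one of the chosen $U_\zeta$. Apply the corresponding values $u(\tau_{j+k})=v_k$, and stop at the first impulse time $t_1>\tau_j$ at which $|z(t_1)|\ge1/2$. The last assertion holds because the unforced flow decreases $|z|$.\qed
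\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:universal}.}
The first assertion is contained in Lemma~\ref{lem:stab}. Apply Lemma~\ref{lem:burst} with $a=0$, $T=1$ and $\rho(r)=\rho_2(r)+r$; its hypothesis on the modulus is then void. Since $\gamma$ is not UIB, there are successive disjoint intervals $J_1,J_2,\ldots\subset(t_0,\infty)$ of the form $(t,t+1]$ with $\#J_j\ge K(2^{-j}\delta)$. On each $J_j$ use the input that the lemma provides for the state reached at the left endpoint. Use the zero input elsewhere.

This input vanishes off $\gamma$, and $\sum_{\tau\in\gamma}\rho(|u(\tau)|)\le\delta$. The three required properties of $u$ follow. The solution is bounded by (\ref{eq:bnd}), and its modulus is at least $1/2$ somewhere in each $J_j$. This rules out CICS and, with $z_0=0$, TS. As $\rho_1,\rho_2$ are arbitrary, it also rules out BEICS and therefore iISS.\qed

\begin{rem}
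The inputs just constructed are purely imaginary and vanish off $\gamma$. A single real input, acting only on the jumps, is therefore enough. The substance of the theorem is that the energy is small for any prescribed gains. Indeed, TS and CICS alone already fail under non-UIB sequences for $\dot x=-x+u$, $x(t)=x(t^-)+u(t)$, but that system is iISS.\mer
\end{rem}

\subsection{ISS does not imply iISS}
\label{sec:iss}

We now remove the input from the jumps. Say that $\gamma$ \emph{has dense windows} if there are $\ell_0>0$ and times $t_j$ such that the length of the longest impulse-free subinterval of $[t_j,t_j+\ell_0]$ tends to zero. This is true of $\gamma^*$ and of every sequence with $\tau_{k+1}-\tau_k\to0$.

\begin{teo}\label{thm:iss}
For every spiral map $H$, the system $\Sigma(H,0)$ is UBEBS and ISS, with exponential decay and linear gain, uniformly over $\Gamma$. However:
\begin{enumerate}[a)]
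\item if $\gamma$ has dense windows, then $\Sigma(H_0,0)$ is not iISS;
\item if $\gamma$ is not UIB, then there is a spiral map $H$, depending on $\gamma$, such that $\Sigma(H,0)$ is not iISS.
\end{enumerate}
\end{teo}
\begin{proof}
The first assertion follows from Lemma~\ref{lem:stab}. In both a) and b), the jump map $H$ will satisfy $|z|\le|H(z)|\le1$ for $|z|\le1$. For $0<r<1/2$, consider the solution of
\begin{equation}\label{eq:rot}
\dot z=iz\ \ (t\notin\gamma),\qquad z(t)=H(z(t^-))\ \ (t\in\gamma)
\end{equation}
with $z(t_0)=r$. Its modulus is nondecreasing and at most $1$. It solves $\Sigma(H,0)$ for the input equal to $(2+2i)z(t)$ off $\gamma$ and to $0$ on $\gamma$, and this input satisfies $|u|\le3$.

It suffices to show that, for every $r$ and every $\ell>0$, the time $t_0$ can be chosen so that $|z(t_0+\ell)|\ge1/2$. Indeed, (\ref{eq:iiss}) would then give $\alpha(1/2)\le\beta(r,0)+\ell\rho_1(3)$, which is false for small $r$ and $\ell$. Below, $\theta$ is the argument of $z$ that starts at $0$, grows at unit rate between impulses, and increases by $q$ at each impulse.

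a) We may assume $\ell\le\ell_0$. Put $B=7\ln(1/r)$, fix an integer $M>1+(B+\ell)/\pi$, and let $d=\ell/M$. Take $t_0=t_j$ and suppose that $|z(t_0+\ell)|<1/2$. By (\ref{eq:gain}), the values of $q$ at the impulses in $(t_0,t_0+\ell]$ sum to at most $B$. Hence $\theta(t_0+\ell)\le B+\ell$. One of the $M$ disjoint intervals
\[
\big(\theta(t_0+kd),\,\theta(t_0+(k+1)d)\big),\qquad0\le k<M,
\]
therefore contains no multiple of $\pi$. For $\tau$ in the middle third of the corresponding time interval, $\dist(\theta(\tau^-),\pi\Z)\ge d/3$. By (\ref{eq:q}), each impulse in that third contributes
\[
q\ge\tfrac14r^2\sin^2\theta(\tau^-)\ge\big(rd/(3\pi)\big)^2.
\]
Neither this bound nor $B$ depends on $j$, whereas the number of such impulses tends to infinity with $j$. For large $j$ this is a contradiction.

b) Since $\gamma$ is not UIB, the pigeonhole principle gives, for each $j\in\N$, an index $k_j$ with $\tau_{k_j+j^2}-\tau_{k_j}\le1/j$. Choose $\pi=d_0>d_1>\cdots$, tending to zero, with $d_j$ smaller than each of the $j^2$ gaps between $\tau_{k_j},\dots,\tau_{k_j+j^2}$. Define $\varphi:[0,\pi]\to[0,\pi]$ by
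\[
\varphi(0)=0,\quad\varphi(\pi)=\pi,\quad\varphi(d_j)=d_{j-1}\ \ (j\ge1),
\]
and by affine interpolation on each $[d_j,d_{j-1}]$. Extend it to $\R$ by $\varphi(\theta+\pi)=\varphi(\theta)+\pi$. Then $\varphi$ is continuous and nondecreasing, fixes $\pi\Z$ pointwise, and satisfies $\varphi(\theta)\ge\theta$. For $z=|z|e^{i\theta}\ne0$, put
\[
q(z)=\varphi(\theta)-\theta,\qquad p(z)=\min\big\{q(z),\max\{0,-\ln|z|\}\big\}.
\]
These functions define a spiral map $H$ with $|H(z)|=\min\{1,|z|e^{q(z)}\}$ for $0<|z|\le1$.

Take $t_0=\tau_{k_j}$, and let $\theta_k=\theta(\tau_{k_j+k})$. Then $\theta_{k+1}\ge\varphi(\theta_k+d_j)$ for $0\le k<j^2$. The $j$-th iterate of $\varphi$ maps $l\pi+d_j$ to $(l+1)\pi$ for $l\in\Z$. So $\theta_k\ge l\pi$ implies $\theta_{k+j}\ge(l+1)\pi$ whenever $k+j\le j^2$, and therefore $\theta_{j^2}\ge j\pi$. The flow accounts for at most $1$ of this angle. Consequently,
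\[
|z(\tau_{k_j+j^2})|\ge\min\{1,re^{j\pi-1}\}.
\]
For large $j$, the right-hand side equals $1$ and the elapsed time is at most $1/j\le\ell$.\qed
\end{proof}

\subsection{SIB and RIB are necessary}
\label{sec:sibrib}

For $a>0$, Lemma~\ref{lem:stab} shows that $\Sigma_a$ is 0-GUAS, UBEBS$_0$ and TS, uniformly over $\Gamma$. Small inputs thus cannot drive the state away from the origin. They may still prevent it from getting there.

\begin{teo}\label{thm:sibrib}
If $\gamma$ is not SIB, then $\Sigma_a$ is not iISS for some $a\in(0,1/2)$. If $\gamma$ is not RIB, then $\Sigma_a$ is not CICS for some $a\in(0,1/2)$.
\end{teo}
\begin{proof}
In each case, let $T$ be a window length for which the defining condition fails, and set $a=e^{-4T}/2$. Given $\rho\in\Ki$, let $K$ be as in Lemma~\ref{lem:burst}. Given $t_0$, write $J_j=(t_0+(j-1)T,\,t_0+jT]$.

\begin{claim}\label{clm:chain}
Let $M\in\N\cup\{\infty\}$, and suppose that $\#J_j\ge K(\eta_j)$ for all $j\in\N$ with $j\le M$. Then there is an input, vanishing off $\gamma$, such that for these $j$ we have $\sum_{\tau\in\gamma\cap J_j}\rho(|u(\tau)|)<\eta_j$, and the solution with $z(t_0)=1/2$ satisfies $|z(t_j)|\ge1/2$ for some $t_j\in J_j$. Moreover, $u(\tau)\neq0$ only if $|z(\tau^-)|<1/2$.
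\end{claim}

\noindent\textbf{Proof of Claim~\ref{clm:chain}:} Suppose that the input is defined up to $t_{j-1}$ and that $|z(t_{j-1})|\ge1/2$. By (\ref{eq:disc}) and (\ref{eq:out}), $|H_a(z)|\ge\min\{|z|,1/2\}$ for $|z|\ge a$. By induction over the impulses, the zero-input continuation satisfies
\[
|z(t)|\ge\tfrac12e^{-2(t-t_{j-1})}\ge a\quad\text{for }t\in[t_{j-1},t_{j-1}+2T].
\]
This interval contains the closure of $J_j$. Apply the zero input up to the left endpoint of $J_j$, and then use Lemma~\ref{lem:burst} to obtain $t_j$.\mer

Suppose that $\gamma$ is not SIB and that (\ref{eq:iiss}) holds. Take $\rho=\rho_2$, $M\in\N$ and $\eta=\alpha(1/2)/(2M)$. Some interval $[t_0,t_0+MT]$ misses $\G(T,K(\eta))$, so the claim applies with $\eta_j=\eta$. At time $t_M$, (\ref{eq:iiss}) gives
\[
\alpha(1/2)\le\beta\big(1/2,(M-1)T\big)+\alpha(1/2)/2,
\]
which is false for large $M$.

Suppose that $\gamma$ is not RIB. Then $\#(t,t+T]\to\infty$ as $t\to\infty$. Take $\rho(r)=r$, and choose $t_0$ so that $\#J_j\ge K(1)$ for all $j$. Let $l_j$ be the largest positive integer $l\le j$ with $K(1/l)\le\#J_j$. Then $l_j\to\infty$. The claim, with $M=\infty$ and $\eta_j=1/l_j$, gives an input with $\|u_t\|_\infty\to0$ and a solution that does not tend to zero. The input has modulus less than $1$ and acts only when $|z(\tau^-)|<1/2$. Hence $|z|\le2$ by (S3), and CICS fails.\qed
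\end{proof}

\subsection{The conditions are sufficient}
\label{sec:suff}

The next two lemmas are variants of \citet[Lemma~3.3]{HM20b} and \citet[Theorem~3.2]{HMC19}. Those papers also contain the device of selecting a time window with little input energy. Here the number of impulses needs to be bounded only on the windows among which one selects.

\begin{lema}\label{lem:comp}
Let $\Sigma$ be regular and 0-GUAS, with $\beta$ as in the definition. Let $\rho_1,\rho_2\in\Ki$ with $\rho_1(r)\ge rL(r)$. For all $R,T,\varepsilon>0$ and $N\in\N$, there is $\delta>0$ with the following property. If $t_0\in\G(T,N)$, $|x_0|\le R$, and the energy or the magnitude of $u$ on $(t_0,t_0+T]$ is at most $\delta$, then every $x\in\T(t_0,x_0,u)$ exists on $[t_0,t_0+T]$ and satisfies there
\[
|x(t)|\le\beta(|x_0|,t-t_0)+\varepsilon.
\]
\end{lema}
\begin{proof}
On such a window, an input of magnitude at most $\delta$ has energy at most $T\rho_1(\delta)+N\rho_2(\delta)$. It is therefore enough to treat small energy. Put $R'=\beta(R,0)+1$ and $L_*=L(R')$. For $|\xi|\le R'$ and every $\mu$,
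\begin{equation}\label{eq:inlip}
|f(t,\xi,\mu)-f(t,\xi,0)|\le L_*L(|\mu|)|\mu|\le L_*\rho_1(|\mu|).
\end{equation}
Define $E_0=L_*\delta e^{L_*T}$ and
\[
E_{k+1}=L_*\big[\omega\big(E_k+\rho_2^{-1}(\delta)\big)+\delta\big]e^{L_*T}.
\]
Choose $\delta$ so small that $\rho_2^{-1}(\delta)\le1$ and $E_0,\dots,E_N<\min\{\varepsilon,1\}$.

Let $y$ be the zero-input solution from $(t_0,x_0)$. As long as $|x-y|\le1$, both solutions have norm at most $R'$. At an impulse, $|u|\le\rho_2^{-1}(\delta)$. Use regularity at the impulses, and (\ref{eq:inlip}) with Gronwall's inequality between them. By induction on $k$, this gives $|x(t)-y(t)|\le E_k$ when $\#(t_0,t]=k$ and $t\le t_0+T$. Since $E_k<1$, the bound $|x-y|\le1$ persists and $x$ exists on the whole window. Since $E_k<\varepsilon$, the estimate follows.\qed
\end{proof}

\begin{lema}\label{lem:crit}
Let $\Sigma$ be UBEBS$_0$ with functions $\alpha,\rho_1,\rho_2$, and write $\|\cdot\|=\|\cdot\|_{\rho_1,\rho_2}$. Suppose that for all $r,\varepsilon>0$ there is $\sigma>0$ such that every solution with $|x_0|\le r$ and $\|u_{(t_0,t_0+\sigma]}\|\le r$ satisfies $|x(t_1)|\le\varepsilon$ for some $t_1\in[t_0,t_0+\sigma]$. Then $\Sigma$ is iISS.
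\end{lema}
\begin{proof}
Let $\Phi(r,\sigma)$ be the supremum of
\[
\max\big\{0,\ \alpha(|x(t)|)/2-\|u_{(t_0,t]}\|\big\}
\]
over all $t_0$, $u$, solutions with $|x_0|\le r$, and $t\ge t_0+\sigma$. It is nondecreasing in $r$ and nonincreasing in $\sigma$. By UBEBS$_0$, we have $\Phi(r,\sigma)\le r/2$, and the terms with $\|u_{(t_0,t]}\|\ge r$ vanish. If $\sigma$ corresponds to $(r,\varepsilon)$, restarting (\ref{eq:ubebs}) at $t_1$ shows that the other terms are at most $\varepsilon/2$. Hence $\Phi(r,\sigma)\to0$ as $\sigma\to\infty$. The function
\[
\beta(r,\sigma)=re^{-\sigma}+\frac1r\int_r^{2r}\Phi(\xi,\sigma)\,d\xi,\qquad\beta(0,\sigma)=0,
\]
is then in $\KL$ and dominates $\Phi$. So (\ref{eq:iiss}) holds with $\alpha/2$ in place of $\alpha$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Necessity follows from Theorem~\ref{thm:universal} for a)i)--iv), from Theorem~\ref{thm:iss}b) for a)v), and from Lemma~\ref{lem:stab} and Theorem~\ref{thm:sibrib} for b) and c). For sufficiency, let $\Sigma$ be regular and 0-GUAS.

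b) Let $\gamma$ be SIB and $\Sigma$ be UBEBS$_0$. Enlarging $\rho_1$, we may assume $\rho_1(r)\ge rL(r)$. Given $r,\varepsilon>0$, put $R=\alpha^{-1}(2r)$ and choose $T$ with $\beta(R,T)\le\varepsilon/2$. Take $N$ and $D$ from the SIB condition, and $\delta$ from Lemma~\ref{lem:comp} for $(R,T,\varepsilon/2,N)$. Fix an integer $M>r/\delta$, and let $\sigma=M(D+T)$.

Consider a solution with $|x_0|\le r$ and input energy at most $r$ on $(t_0,t_0+\sigma]$. It satisfies $|x|\le R$ on $[t_0,t_0+\sigma]$. This interval contains $M$ disjoint windows $(t',t'+T]$ with $t'\in\G(T,N)$. On one of them the energy is at most $\delta$, and then $|x(t'+T)|\le\varepsilon$. By Lemma~\ref{lem:crit}, $\Sigma$ is iISS.

c) Let $\gamma$ be RIB and $\Sigma$ be TS. Suppose that $|x|\le R$ on $[t_0,\infty)$ and $\|u_t\|_\infty\to0$. Given $\varepsilon>0$, take $\delta$ from TS and choose $T$ with $\beta(R,T)<\delta/2$. Choose $N$ such that $\G(T,N)$ is unbounded. For large $t'\in\G(T,N)$ we have $\|u_{t'}\|_\infty<\delta$ and, by Lemma~\ref{lem:comp}, $|x(t'+T)|<\delta$. Then TS gives $|x(t)|<\varepsilon$ for all $t\ge t'+T$. So $\Sigma$ is CICS.

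a) Let $\gamma$ be UIB. Items iii)--v) follow from Proposition~\ref{prop:known}. For i) and ii), compare \citet{MH20}; we include the short argument. Given $\varepsilon>0$, choose $r>0$ with $\beta(r,0)+r<\varepsilon$, then $T$ with $\beta(r,T)\le r/2$, and $N$ with $\G(T,N)=\R_{\ge0}$. Take $\delta$ from Lemma~\ref{lem:comp} for $(r,T,r/2,N)$. If $|x_0|\le r$ and $\|u_{t_0}\|_\infty\le\delta$, then $|x|<\varepsilon$ on $[t_0,t_0+T]$ and $|x(t_0+T)|\le r$. Iterating proves TS, and CICS then follows from c).\qed

\subsection{Dimension two is minimal}
\label{sec:scalar}

The next theorem shows that $\Sigma_0$ has no scalar analogue with locally Lipschitz maps. It also shows that a scalar locally Lipschitz counterexample to iISS that is 0-GUAS for all sequences must be time-varying, as is the one in \citet{HM20a}.

\begin{teo}\label{thm:scalar}
Let $n=1$, and let $f$ and $h$ be time-invariant and locally Lipschitz. Suppose that (\ref{eq:is}) is 0-GUAS for each $\gamma\in\Gamma$. Then it is iISS for each $\gamma$ for which it is UBEBS.
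\end{teo}
\begin{proof}
Write $f_0(\xi)$ and $h_0(\xi)$ for the zero-input maps. Using a sequence with unbounded gaps, we see that $\dot x=f_0(x)$ is globally asymptotically stable. Hence $\xi f_0(\xi)<0$ for $\xi\ne0$. Also, there is no nonzero closed path made of alternating jumps and flows of positive duration, because repeating it would contradict 0-GUAS for a periodic sequence. In particular,
\begin{equation}\label{eq:same}
h_0(\xi)/\xi\le1\quad\text{for }\xi\ne0.
\end{equation}
The functions
\[
P(r)=\max_{0\le\xi\le r}\big(-h_0(\xi)\big),\qquad Q(r)=\max_{0\le\xi\le r}h_0(-\xi)
\]
are nondecreasing and locally Lipschitz, and vanish at $0$. They satisfy $Q(P(r))\le r$. Otherwise, by continuity, there would be $0<\xi\le r$ and $0<\zeta<P(r)$ with $h_0(\xi)=-P(r)$ and $h_0(-\zeta)>r$. Jumping from $\xi$, flowing to $-\zeta$, jumping, and flowing to $\xi$ would then give a closed path.

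Fix $R>0$, and let $R'$ exceed both $R$ and $\max_{|\xi|\le R}|h_0(\xi)|$. Let $\lambda\ge1$ be a Lipschitz constant for $P$ and $Q$ on $[0,R'+P(R')]$. For $0\le r\le R'$, define
\[
\psi(r)=\max_{0\le\xi\le r}\{P(\xi)+(r-\xi)/\lambda\}.
\]
Then $\psi(0)=0$, $\psi\ge P$, and all difference quotients of $\psi$ lie in $[1/\lambda,\lambda]$. At a maximizing $\xi$,
\[
Q(\psi(r))\le Q(P(\xi))+r-\xi\le r.
\]
Set $V(\xi)=\psi(\xi)$ on $[0,R']$ and $V(\xi)=-\xi$ on $[-R',0]$. We claim that $V(h_0(\xi))\le V(\xi)$ for $|\xi|\le R$. If the sign does not change, this follows from (\ref{eq:same}). If $h_0(\xi)<0<\xi$, it follows from $P\le\psi$. If $\xi<0<h_0(\xi)$ and it failed, then $-\xi=\psi(r)$ for some $r<h_0(\xi)$. This is impossible, since $h_0(\xi)\le Q(-\xi)=Q(\psi(r))\le r$.

Now fix $\gamma$ for which (\ref{eq:ubebs}) holds. The system is regular with $\omega(d)=d$, and we may assume $\rho_1(r),\rho_2(r)\ge rL(r)$. Write $\|\cdot\|=\|\cdot\|_{\rho_1,\rho_2}$, and consider a solution with $|x|\le R$ on $[t_0,t]$. As in (\ref{eq:inlip}), $V(x)$ increases by at most $\lambda L(R)\rho_2(|u|)$ at an impulse, and almost everywhere
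\[
\tfrac{d}{dt}V(x)\le-|f_0(x)|/\lambda+\lambda L(R)\rho_1(|u|).
\]
Since $|\xi|/\lambda\le V(\xi)\le\lambda|\xi|$, we obtain, with $C_R=\lambda^2L(R)$,
\begin{equation}\label{eq:scalar}
|x(t)|+\int_{t_0}^t|f_0(x(\tau))|\,d\tau\le C_R\big(|x_0|+\|u_{(t_0,t]}\|\big).
\end{equation}

For an arbitrary solution, put $w=|x_0|+\|u_{(t_0,t]}\|$. If $w\le1$, then (\ref{eq:scalar}) applies with $R=\alpha^{-1}(1+c)$ and gives $|x(t)|\le C_Rw$. If $w>1$, then $\alpha(|x(t)|)\le(1+c)w$. So the system is UBEBS$_0$ with the same $\rho_1,\rho_2$.

Finally, given $r>0$, take $R=\alpha^{-1}(2r+c)$ and $0<\varepsilon<R$. By (\ref{eq:scalar}), the hypothesis of Lemma~\ref{lem:crit} holds with any $\sigma>2rC_R/\min_{\varepsilon\le|\xi|\le R}|f_0(\xi)|$. Hence the system is iISS.\qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:universal} shows that the nonrobustness found by \citet{HM20a} does not depend on the design of $\gamma^*$, on nonsmoothness, on time variation, or on slow zero-input decay. It appears in one analytic, exponentially stable system as soon as the number of impulses per unit time is unbounded, however rare the bursts are. By Theorem~\ref{thm:main}, $\Sigma_0$ is thus a complete test for implications a)i)--iv): if one of them is true for $\Sigma_0$ with a given sequence, then all of them are true for every regular system with that sequence.

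Parts b) and c) of Theorem~\ref{thm:main} separate two ways in which robustness is lost. Isolated bursts are enough for small inputs to push the state away from the origin. If that is excluded by assuming UBEBS$_0$ or TS, small inputs can only delay or prevent convergence, and for this the bursts must keep recurring. The SIB and RIB conditions rule this out, uniformly and asymptotically respectively. In particular, for regular 0-GUAS systems with the sequence $\gamma^*$, the failure of UBEBS to imply iISS is due entirely to the offset $c$ in (\ref{eq:ubebs}).

One question is not settled here. The necessity of UIB for ``ISS $\Rightarrow$ iISS'' uses jump maps that are only continuous, as the positive result of \citet{HM20b} permits. For Lipschitz jump maps, we have shown that this implication fails for every sequence with dense windows, but we have not determined the exact class of sequences for which it holds.

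\begin{thebibliography}{99}

\bibitem[Angeli et~al.(2000)]{ASW00}
Angeli, D., Sontag, E.D., Wang, Y., 2000. Further equivalences and semiglobal versions of integral input to state stability. Dynamics and Control 10, 127--149.

\bibitem[Auslander and Seibert(1964)]{AS64}
Auslander, J., Seibert, P., 1964. Prolongations and stability in dynamical systems. Ann. Inst. Fourier 14(2), 237--267.

\bibitem[Hahn(1967)]{Hahn67}
Hahn, W., 1967. Stability of Motion. Springer.

\bibitem[Haimovich and Mancilla-Aguilar(2018a)]{HM18a}
Haimovich, H., Mancilla-Aguilar, J.L., 2018a. A characterization of integral ISS for switched and time-varying systems. IEEE Trans. Automat. Control 63, 578--585.

\bibitem[Haimovich and Mancilla-Aguilar(2018b)]{HM18b}
Haimovich, H., Mancilla-Aguilar, J.L., 2018b. A characterization of iISS for time-varying impulsive systems. Argentine Conference on Automatic Control (AADECA).

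\bibitem[Haimovich and Mancilla-Aguilar(2020a)]{HM20a}
Haimovich, H., Mancilla-Aguilar, J.L., 2020a. Nonrobustness of asymptotic stability of impulsive systems with inputs. Automatica 122, 109238. arXiv:1910.07610.

\bibitem[Haimovich and Mancilla-Aguilar(2020b)]{HM20b}
Haimovich, H., Mancilla-Aguilar, J.L., 2020b. Strong ISS implies strong iISS for time-varying impulsive systems. Automatica 122. arXiv:1909.00858.

\bibitem[Haimovich et~al.(2019)]{HMC19}
Haimovich, H., Mancilla-Aguilar, J.L., Cardone, P., 2019. A characterization of strong iISS for time-varying impulsive systems. arXiv:1907.11673.

\bibitem[Hespanha et~al.(2008)]{HLT08}
Hespanha, J.P., Liberzon, D., Teel, A.R., 2008. Lyapunov conditions for input-to-state stability of impulsive systems. Automatica 44, 2735--2744.

\bibitem[Mancilla-Aguilar and Haimovich(2020)]{MH20}
Mancilla-Aguilar, J.L., Haimovich, H., 2020. Converging-input convergent-state and related properties of time-varying impulsive systems. IEEE Control Systems Letters 4(3), 680--685.

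\bibitem[Mancilla-Aguilar and Haimovich(2022)]{MH22}
Mancilla-Aguilar, J.L., Haimovich, H., 2022. (Integral-)ISS of switched and time-varying impulsive systems based on global state weak linearization. IEEE Trans. Automat. Control 67, 6918--6925. arXiv:2104.03772.

\bibitem[Sontag(1998)]{Son98}
Sontag, E.D., 1998. Comments on integral variants of ISS. Systems \& Control Letters 34, 93--100.

\bibitem[Sontag(2003)]{Son03}
Sontag, E.D., 2003. A remark on the converging-input converging-state property. IEEE Trans. Automat. Control 48, 313--314.

\end{thebibliography}

\end{document}
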